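\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\CF}{CF}
\DeclareMathOperator{\conv}{conv}

\title{Convex Neural Codes and the Prime Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We introduce the \emph{prime graph} of a neural code and use it to study open convexity of codes with four maximal codewords. If this graph has at most four edges, the code is convex exactly when it has no local obstructions. If it has five or six edges, and every nonempty codeword is an intersection of maximal ones, the code is convex exactly when it is max-intersection-complete. For unrestricted codes with four maximal codewords, deciding convexity is NP-hard, even when the canonical form is given. We also disprove the conjecture of Jeffs that local obstructions and wheels characterize convexity of codes with four maximal codewords.
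\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{neural code} is \emph{convex} if it records the regions cut out by a family of convex open sets. Max-intersection-complete codes are convex~\cite{CGIK}, and convex codes have no local obstructions~\cite{what-makes,GI}. Ruys de Perez, Matusevich, and Shiu~\cite{factor} found an algebraic signature for the first of these conditions, in terms of the canonical form of the neural ideal and the minimal primes of the Stanley--Reisner ideal. One would like such a signature for convexity itself.

For codes with at most three maximal codewords, that is, with at most three minimal primes, local obstructions decide convexity~\cite{JSS}. With four they do not~\cite{LSW}. Jeffs conjectured that a code with four maximal codewords is convex if and only if it has no local obstructions and no \emph{wheels}~\cite[Conjecture~1.1]{four}.

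We disprove this conjecture and describe what holds in its place. The relevant invariant is the \emph{prime graph} $G(C)$. Its vertices are the maximal codewords of $C$, and two are adjacent when their intersection lies in no third. We call a code \emph{lean} if each nonempty codeword is an intersection of one or more maximal codewords.

\begin{theorem}\label{thm:intro}
Let $C$ be a code with exactly four maximal codewords.
\begin{enumerate}[(i)]
\item If $G(C)$ has at most four edges, then $C$ is convex if and only if it has no local obstructions.
\item If $G(C)$ has five or six edges and $C$ is lean, then $C$ is convex if and only if it is max-intersection-complete.
\item It is NP-hard to decide, given $C$ and its canonical form, whether $C$ is convex. This remains true when $G(C)$ has five edges, only one intersection of maximal codewords is missing from $C$, and $C$ has no local obstructions and no wheels.
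\end{enumerate}
\end{theorem}

Parts (i) and (ii) classify the convex lean codes with four maximal codewords. This includes the minimal code of every simplicial complex with four facets. Part (ii) gives a counterexample to Jeffs' conjecture on six neurons. It also extends to any larger number of maximal codewords, provided the prime graph lacks at most one edge. For those lean codes, the signature of~\cite{factor} is a signature of convexity (Theorem~\ref{thm:dense}).

Part (iii) limits any attempt to repair the conjecture. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of obstructions with polynomial size and polynomial-time verification accounts for all non-convex codes with four maximal codewords. Unless $\mathrm{P}=\mathrm{NP}$, their convexity has no signature that can be read from the canonical form in polynomial time. The number four is sharp, because the criterion of~\cite{JSS} can be checked in polynomial time.

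The closest earlier work is that of Ahmed et al.~\cite{four}. They sort codes with four maximal codewords by the twenty possible nerves of those codewords. They prove Jeffs' conjecture for fifteen nerves, and for minimal codes with a sixteenth, called L24. Parts (i) and (ii) place no restriction on the nerve, and the codes we build for part (iii) have nerve L24. Kunin, Lienkaemper, and Rosen~\cite{KLR} proved that convexity is NP-hard when the number of maximal codewords is unbounded. Our arguments build on the use of supporting hyperplanes for sunflowers~\cite{sunflowers,LSW}, on order-forcing~\cite{order}, and on the constructions of Cruz et al.~\cite{CGIK}.

\subsection*{Outline}
After the background in Section~\ref{sec:background}, we state our results in Section~\ref{sec:main}. Section~\ref{sec:proofs} proves the two convexity criteria, Section~\ref{sec:wheels} treats wheels, and Section~\ref{sec:computation} proves hardness.

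\section{Background}\label{sec:background}

A \emph{code} on $n$ neurons is a set $C\subset 2^{[n]}$, whose elements are \emph{codewords}. The symbol $\subset$ allows equality, and we abbreviate $\{1,2,3\}$ to $123$. The maximal codewords of $C$ are denoted $M_1,\dots,M_k$, and for nonempty $A\subset[k]$ we put
\[
M_A:=\bigcap_{a\in A}M_a .
\]
The code is \emph{max-intersection-complete} if it contains every $M_A$.

\medskip
\noindent{\bf Convention.} Every code contains $\emptyset$, and ``convex code'' always refers to open sets.

\subsection{Convex codes and local obstructions}
Given open sets $U_1,\dots,U_n\subset\R^d$, write $c(p):=\{i\mid p\in U_i\}$ and $U_\sigma:=\bigcap_{i\in\sigma}U_i$, with $U_\emptyset=\R^d$. The sets form a \emph{realization} of $C$ if $C=\{c(p)\mid p\in\R^d\}$. The code is \emph{convex} if it has a realization by convex sets. Note that $c(p)=M_a$ for all $p\in U_{M_a}$.

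Let $\Delta(C)$ be the simplicial complex with facets $M_1,\dots,M_k$. A nonempty face is \emph{mandatory} if its link is not contractible, and $C$ has \emph{no local obstructions} if it contains all mandatory faces. Each mandatory face has the form $M_A$~\cite[Lemma~1.4]{what-makes}. Hence the \emph{minimal code} of a complex, which consists of $\emptyset$ and the mandatory faces, is lean.

\begin{proposition}\label{prop:known}
Let $C$ be a code.
\begin{enumerate}[(1)]
\item If $C$ is convex, it has no local obstructions~\cite{what-makes,GI}.
\item If $C$ is max-intersection-complete, it is convex~\cite[Theorem~1.2]{CGIK}.
\item If $C$ is convex and $C\subset D\subset\Delta(C)$, then $D$ is convex~\cite[Theorem~1.3]{CGIK}.
\item If $C$ has at most three maximal codewords and no local obstructions, it is convex~\cite[Theorem~1.1]{JSS}.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:code}
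Consider the code
\[
C^\star=\{\mathbf{1234},\,\mathbf{12356},\,\mathbf{1245},\,\mathbf{1346},\,123,\,124,\,134,\,125,\,136,\,12,\,13,\,14,\,\emptyset\},
\]
whose maximal codewords $M_1,\dots,M_4$ are shown in bold, in order. It is lean. The only intersection of maximal codewords that it lacks is $M_{1234}=\{1\}$.
\end{example}

\subsection{The canonical form and minimal primes}
A \emph{pseudomonomial} is a polynomial $\prod_{i\in\sigma}x_i\prod_{j\in\tau}(1-x_j)\in\mathbb{F}_2[x_1,\dots,x_n]$ with $\sigma\cap\tau=\emptyset$. The \emph{neural ideal} $J_C$ is generated by the pseudomonomials that vanish on (the indicator vectors of) all codewords. Those that are minimal under divisibility form the \emph{canonical form} $\CF(J_C)$~\cite{ring}. The minimal primes of the Stanley--Reisner ideal $I(\Delta(C))$ are $P_a=\langle x_i\mid i\notin M_a\rangle$, for $a\in[k]$.

\subsection{Wheels}
We use the definition in~\cite[Definition~3.1]{wheels} and~\cite[Definition~2.14]{four}.

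\begin{definition}
A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of subsets of $[n]$ is a \emph{wheel} of a realization, with \emph{rim} $\tau$, if:
\begin{enumerate}[label=W(\roman*)]
\item $U_{\sigma_j}\cap U_{\sigma_{j'}}=U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\neq\emptyset$ whenever $j\ne j'$;
\item $U_{\sigma_1}\cap U_{\sigma_2}\cap U_{\sigma_3}\cap U_\tau=\emptyset$;
\item if $U_\tau$ and the three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.
\end{enumerate}
It is a \emph{wheel of $C$} if it is a wheel of every realization of $C$, convex or not.
\end{definition}

We call $C$ \emph{wheel-free} if, for each $\tau$, some realization of $C$ has no wheel with rim $\tau$. A wheel-free code has no wheels. It also has no \emph{wheel frames} in the sense of~\cite{wheels}, since a wheel frame produces a wheel with one fixed rim in every realization~\cite[Theorem~4.15]{wheels}.

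\section{Main results}\label{sec:main}

\begin{definition}
The \emph{prime graph} $G(C)$ has vertex set $[k]$. Distinct vertices $a,b$ are adjacent if $P_a+P_b$ contains no minimal prime of $I(\Delta(C))$ other than $P_a$ and $P_b$. Equivalently, $M_a\cap M_b$ lies in no maximal codeword other than $M_a$ and $M_b$.
\end{definition}

Theorem~\ref{thm:intro} is the combination of Theorems~\ref{thm:sparse}, \ref{thm:dense}, and~\ref{thm:hard} below.

\begin{theorem}[Few edges]\label{thm:sparse}
Let $C$ be a code with four maximal codewords such that $G(C)$ has at most four edges. Then $C$ is convex if and only if it has no local obstructions.
\end{theorem}

\begin{theorem}[Many edges]\label{thm:dense}
Let $C$ be a lean code with $k\ge4$ maximal codewords, and assume that at most one pair of vertices of $G(C)$ is non-adjacent. The following are equivalent:
\begin{enumerate}[(1)]
\item $C$ is convex,
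\item $C$ is max-intersection-complete, and
\item each non-monomial $\phi\in\CF(J_C)$ has a factor $1-x_i$ such that every minimal prime of $I(\Delta(C))$ containing $x_i$ contains $\phi$.
\end{enumerate}
\end{theorem}

Here $(2)\Leftrightarrow(3)$ is~\cite[Theorem~1.1]{factor} and $(2)\Rightarrow(1)$ is Proposition~\ref{prop:known}(2). The new implication is $(1)\Rightarrow(2)$.

\begin{example}[Example~\ref{ex:code}, continued]\label{ex:code-2}
In $C^\star$, each of $123$, $124$, $134$, $125$, and $136$ lies in exactly two maximal codewords. So $G(C^\star)$ has the five edges $12,13,14,23,24$, and $C^\star$ is not convex by Theorem~\ref{thm:dense}. The link of the missing face $\{1\}$ has facets $234$, $2356$, $245$, and $346$. Their nerve consists of the triangles $123$, $124$, and $134$, so it is a cone. By the nerve lemma, $C^\star$ has no local obstructions.
\end{example}

\begin{theorem}[Jeffs' conjecture is false]\label{thm:counter}
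The code $C^\star$ has four maximal codewords, has no local obstructions, is wheel-free, and is not convex. There is also a minimal code on seven neurons with these properties.
\end{theorem}

Six neurons are necessary for such an example, by~\cite[Theorem~3.8]{wheels}.

\begin{theorem}[Hardness]\label{thm:hard}
Given the codewords of $C$ and the canonical form $\CF(J_C)$, it is NP-hard to decide whether $C$ is convex. This holds even for wheel-free codes that have four maximal codewords, no local obstructions, a prime graph with five edges, and exactly one missing intersection of maximal codewords.
\end{theorem}

\section{Prime graphs and convexity}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sparse}}
For $\sigma\subset[n]$, let $S(\sigma):=\{a\in[k]\mid\sigma\subset M_a\}$, and let
\[
\cS:=\{S(\sigma)\mid\sigma\in\Delta(C)\}.
\]
This family contains $[k]$ and all singletons, and it is closed under nonempty intersections. Its two-element members are the edges of $G(C)$. Every intersection of maximal codewords equals $M_S$ for a unique $S\in\cS$, and $M_S\neq\emptyset$ if $S\ne[k]$.

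\begin{lemma}\label{lem:mandatory}
Suppose that $C$ has no local obstructions. Let $S\in\cS$ with $|S|\geq2$, and let $N_S$ be the simplicial complex generated by the members of $\cS$ properly contained in $S$. If $N_S$ is not contractible, then $M_S\in C$. In particular, $M_S\in C$ if $|S|=2$, or if $|S|=3$ and $S$ does not contain exactly two edges of $G(C)$.
\end{lemma}

\begin{proof}
We may assume $M_S\neq\emptyset$. The link of $M_S$ has facets $M_a\sm M_S$ for $a\in S$. Those indexed by $A\subset S$ share a vertex exactly when $M_A\ne M_S$, that is, when $A\in N_S$. So the link is homotopy equivalent to $N_S$ by the nerve lemma. If $|S|=2$, then $N_S$ is two points. If $|S|=3$, it is the subgraph of $G(C)$ induced on $S$.
\end{proof}

The next lemma is the cap construction from the proof of~\cite[Theorem~1.3]{CGIK}.

\begin{lemma}\label{lem:cap}
If $c$ is a codeword of a convex code, then in some convex realization $c(p)=c$ for all $p$ in an open ball.
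\end{lemma}

\begin{proof}
Take a convex realization in $\R^d$ and a maximal codeword $M\supset c$. For a large open ball $B\subset\R^{d+1}$ centered at the origin, the sets $(U_i\times\R)\cap B$ realize the code, and every codeword occurs in $B\cap(\R^d\times\{0\})$. Choose a closed half-space that cuts from $B$ a nonempty cap, contained in $U_M\times\R$ and disjoint from $\R^d\times\{0\}$. Remove this half-space from the sets with $i\notin c$. Points of the cap now have codeword $c$, and no other point is affected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By parts (1) and (3) of Proposition~\ref{prop:known}, it suffices to show that the minimal code of $\Delta(C)$ is convex. So assume that $C$ is lean and has no local obstructions. Call $a\in[4]$ a \emph{leaf} if there is only one minimal member among the sets in $\cS$ that properly contain $\{a\}$ (compare~\cite{Faridi}).

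\emph{Case 1: there is a leaf.} Say $4$ is a leaf, with corresponding minimal member $E$. A neuron $i\in M_4$ has $S(\{i\})=\{4\}$ or $S(\{i\})\supset E$. Thus
\[
c:=M_4\cap(M_1\cup M_2\cup M_3)=M_E,
\]
and $c$ is a proper subset of both $M_4$ and some other maximal codeword. The link of $c$ is disconnected, as the simplex $M_4\sm c$ is a component of it. Hence $c\in C$.

Since $C$ is lean, the code $D:=C\sm\{M_4\}$ has maximal codewords $M_1,M_2,M_3$. Let $\sigma\in\Delta(D)\sm D$. If $\sigma\not\subset M_4$, its links in $\Delta(C)$ and $\Delta(D)$ agree. Otherwise $\sigma\subsetneq c$, and the first link is obtained from the second by gluing on the simplex $M_4\sm\sigma$ along its nonempty face $c\sm\sigma$. In both cases the links are homotopy equivalent. So $D$ has no local obstructions, and it is convex by Proposition~\ref{prop:known}(4).

Apply Lemma~\ref{lem:cap} to $D$ and $c$, and let $U_i$ be the resulting ball for each $i\in M_4\sm c$. The realized code lies in $C$ and contains all four maximal codewords. So $C$ is convex by Proposition~\ref{prop:known}(3).

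\emph{Case 2: $G(C)$ is the cycle with edges $12,23,34,14$.} Every triple contains $13$ or $24$, and two triples in $\cS$ cannot share either pair. After a symmetry of the cycle, we therefore have
\[
\cS\subset\cS^+:=\{1,2,3,4,12,23,34,14,123,234,1234\}.
\]
The edge $14$ is a facet of $N_{1234}$ and lies on a cycle, so $N_{1234}$ is not contractible. By Lemma~\ref{lem:mandatory}, $M_S\in C$ for all $S\in\cS^+$ with $|S|\ne3$.

We use a planar realization of the code called C6 in~\cite{GP}. In coordinates $(\xi,\eta)$, set
\begin{gather*}
W_{1234}=\R^2,\qquad W_{123}=\{\eta<-\xi\},\qquad W_{234}=\{\eta<\xi\},\qquad W_{14}=\{\eta>1\},\\
W_{12}=W_{123}\cap\{\eta>2\xi\},\qquad W_{34}=W_{234}\cap\{\eta>-2\xi\},\qquad W_{23}=W_{123}\cap W_{234},\\
W_1=W_{14}\cap W_{123},\quad W_2=W_{12}\cap W_{234},\quad W_3=W_{34}\cap W_{123},\quad W_4=W_{14}\cap W_{234}.
\end{gather*}
These sets are convex, open, and nonempty. They satisfy
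\[
W_{123}=W_{12}\cup W_{23},\qquad W_{234}=W_{23}\cup W_{34},\qquad W_{23}\cap W_{14}=W_{12}\cap W_{34}=\emptyset .
\]
It follows that for each point $p$ there is $S\in\cS^+$, with $|S|\neq3$, such that $p\in W_T$ exactly when $T\supset S$. Put $U_i:=W_{S(\{i\})}$, where $W_\emptyset=\emptyset$. Then $c(p)=M_S\in C$, and all four maximal codewords occur. Intersect the sets with a large open disk and apply Proposition~\ref{prop:known}(3).

\emph{Case 3: there is no leaf, and $G(C)$ is not a four-cycle.} We show that $C$ is max-intersection-complete, and hence convex. As $G(C)$ has at most four edges, some vertex, say $4$, has degree at most one. It is not a leaf, so two members of $\cS$ properly contain $\{4\}$ and meet in $\{4\}$. They are not both pairs and cannot both be triples, so we may take them to be $14$ and $234$. Then $24,34\notin\cS$, and consequently $124,134\notin\cS$. We check the remaining candidates of size at least three with Lemma~\ref{lem:mandatory}.
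\begin{itemize}
\item The triple $234$ contains at most one edge, so $M_{234}\in C$.
\item If $123\in\cS$, then $23\in\cS$. As $2$ and $3$ are not leaves, also $12,13\in\cS$. So $M_{123}\in C$.
\item As $1$ is not a leaf, one of $12,13,123$ lies in $\cS$. Thus the facet $14$ of $N_{1234}$ lies on a cycle, and $M_{1234}\in C$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}
The following lemma holds for all convex codes. It adapts the supporting-hyperplane argument used for sunflowers in~\cite{sunflowers,LSW}.

\begin{lemma}[Exit lemma]\label{lem:exit}
Fix a convex realization of a code $C$ and a maximal codeword $M$. If $p\in\conv\{p_1,\dots,p_r\}$ and $p\notin U_M$, then there are an index $j$ and a codeword $e\subsetneq M$ such that
\[
\big(c(p)\cup c(p_j)\big)\cap M\subset e .
\]
\end{lemma}

\begin{proof}
Translating $p$ and all the $p_j$ by one small vector can only enlarge their codewords. So we may assume that $p$ is outside the closure of $U_M$. The union of the open segments from $p$ to points of $U_M$ is an open set that meets the boundary of $U_M$. Boundary points with a unique supporting hyperplane are dense in the boundary~\cite[Section~2.2]{Schneider}, so this union contains one, say $q$. Let $h$ be an affine function with $h(q)=0$ and $h<0$ on $U_M$. Then $h(p)>0$, and hence $h(p_j)>0$ for some $j$.

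Put $e:=c(q)$. Each $U_i$ containing $q$ meets $U_M$, so $e\subset M$ by maximality. Also $e\ne M$, since $q\notin U_M$. For $i\in M\sm e$, the convex open set $U_i$ misses $q$, so it lies strictly on one side of a hyperplane through $q$. This hyperplane supports $U_M\subset U_i$, so it is $\{h=0\}$, and $h<0$ on $U_i$. Thus neither $p$ nor $p_j$ lies in $U_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We prove $(1)\Rightarrow(2)$. Fix a convex realization and points $p_a\in U_{M_a}$. Since $C$ is lean, every edge $ab$ of $G(C)$ has the following property:
\begin{equation}\tag{$\star$}\label{eq:cover}
e\in C\ \text{ and }\ M_a\cap M_b\subset e\subsetneq M_a\quad\Longrightarrow\quad e=M_a\cap M_b .
\end{equation}

\emph{Step 1: for each $b$, the set $U_{M_b}$ misses $\conv\{p_j\mid j\neq b\}$.} Suppose that $p$ lies in both sets. Since $k\geq4$, some vertex $a\ne b$ is adjacent to all other vertices. As $p\notin U_{M_a}$, Lemma~\ref{lem:exit} gives $j\ne b$ and a codeword $e\subsetneq M_a$ containing $M_a\cap M_b$ and $M_a\cap M_j$. Then $j\neq a$, and~\eqref{eq:cover} gives $M_a\cap M_b=e=M_a\cap M_j$. This contradicts the adjacency of $a$ and $b$.

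\emph{Step 2: if $\emptyset\ne B\subset[k]$ and $p\in\conv\{p_b\mid b\in B\}$, then $c(p)\subset M_b$ for some $b\in B$.} Suppose instead that $S:=S(c(p))$ is disjoint from $B$. By Step~1, $p\notin U_{M_a}$ for all $a\in S$. Since $C$ is lean, $c(p)=M_S$, so $|S|\geq2$. At most one pair of vertices is non-adjacent, so some $a\in S$ is adjacent to every vertex of $B$. Lemma~\ref{lem:exit} gives $b\in B$ and a codeword $e\subsetneq M_a$ containing $c(p)$ and $M_a\cap M_b$. By~\eqref{eq:cover}, $c(p)\subset M_b$, a contradiction.

\emph{Step 3.} Let $\emptyset\neq A\subset[k]$. Let $f$ be the affine map from the simplex with vertex set $A$ that sends $a$ to $p_a$. The sets
\[
X_a:=\{\lambda\mid c(f(\lambda))\subset M_a\},\qquad a\in A,
\]
are closed, because the $U_i$ are open. By Step~2, the face spanned by any $B\subset A$ is covered by the $X_b$ with $b\in B$. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed sets with this property have a common point $\lambda$. Then $c(f(\lambda))\subset M_A$. The reverse inclusion holds because $U_{M_A}$ is convex and contains each $p_a$ with $a\in A$. Hence $M_A\in C$.
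\end{proof}

\section{The prime graph and wheels}\label{sec:wheels}

We now show that wheels can miss the non-convexity detected by Theorem~\ref{thm:dense}.

\begin{lemma}\label{lem:rim}
Let $C$ have four maximal codewords and no local obstructions, and let $\tau\subset[n]$. Suppose that either $|S(\tau)|\ne3$, or else $C$ is lean and $M_A\in C$ for all nonempty $A\subset S(\tau)$. Then some realization of $C$ has no wheel with rim $\tau$.
\end{lemma}

\begin{proof}
If $|S(\tau)|=4$, then W(i) and W(ii) cannot both hold in any realization. So assume $|S(\tau)|\le3$. The code
\[
T:=\{\emptyset\}\cup\{c\in C\mid\tau\subset c\}
\]
is max-intersection-complete, by Lemma~\ref{lem:mandatory} or by hypothesis. Choose a bounded convex realization of $T$. When $|S(\tau)|=3$, choose the following one, inside an open triangle with barycentric coordinates $(\lambda_a)_{a\in S(\tau)}$:
\[
U_i=\{\lambda\mid\lambda_a<1/4\text{ for all }a\in S(\tau)\text{ with }i\notin M_a\}.
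\]
The codeword at $\lambda$ is the intersection of the $M_a$ with $\lambda_a\geq1/4$, so these sets realize $T$. Extend to a realization of $C$ by adding a separate, distant open ball for each codeword in $C\sm T$. Every set $U_\sigma\cap U_\tau$ remains convex.

Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel of this realization. The three sets $U_{\sigma_j\cup\tau}$ are nonempty by W(iii), and pairwise disjoint by W(i) and W(ii). So the sets $S(\sigma_j\cup\tau)\subset S(\tau)$ are nonempty and pairwise disjoint. This forces $|S(\tau)|=3$, and after relabeling $S(\sigma_j\cup\tau)=\{j\}$. Now $\lambda_2<1/4$ on $U_{\sigma_1\cup\tau}$ and $U_{\sigma_3\cup\tau}$, whereas $\lambda_2>1/2$ on $U_{\sigma_2\cup\tau}$. This contradicts W(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The code $C^\star$ is lean, and its only missing intersection lies in all four maximal codewords. So Lemma~\ref{lem:rim} applies to every $\tau$, and $C^\star$ is wheel-free. Example~\ref{ex:code-2} gives the other properties.

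Next, consider
\[
\{\mathbf{1234},\,\mathbf{12356},\,\mathbf{12457},\,\mathbf{13467},\,123,\,124,\,134,\,125,\,136,\,147,\,12,\,13,\,14,\,\emptyset\}.
\]
This code is lean and its prime graph is complete. Again only $\{1\}$ is missing, and the facets of its link have the same nerve as before. So the same arguments apply. Every other intersection is mandatory, by the proof of Lemma~\ref{lem:mandatory}, so the code is minimal.
\end{proof}

\section{Computational considerations}\label{sec:computation}

In this section we prove Theorem~\ref{thm:hard}. We start from the code $\mathcal{C}_2$ of~\cite{sunflowers}, in which a certain segment must pass through a region that Lemma~\ref{lem:exit} forbids it to meet. We add non-maximal codewords that offer the segment other routes. Convexity then restricts these routes as in the problem of finding a path that avoids forbidden pairs~\cite{GMO}.

\subsection{The reduction}
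Satisfiability is NP-complete for formulas with at most three literals in each clause and at most three occurrences of each variable~\cite{Tovey}. We may assume that no clause is empty or contains complementary literals. From such a formula, build a graph $H$ with vertex classes $V_1,\dots,V_N$. The class $V_{2j-1}$ consists of the occurrences of literals in the $j$th clause, and each even class is a single isolated vertex. Edges join complementary occurrences. Then:
\begin{itemize}
\item each class has at most three vertices and meets at most six edges;
\item each edge joins classes $V_t$ and $V_{t'}$ with $|t-t'|\ge2$;
\item the formula is satisfiable if and only if $H$ has an \emph{independent transversal}, that is, pairwise non-adjacent vertices $v_t\in V_t$ for $t\in[N]$.
\end{itemize}

Let $E(v)$ be the set of edges at a vertex $v$. Let $E_t$ be the set of edges meeting $V_t$, with $E_0=E_{N+1}=\emptyset$. Let $Y$ consist of the edges of $H$ and new symbols $w_0,\dots,w_N$, called \emph{connectors}. Identify $Y$ with $\{1,\dots,|Y|\}$ in any way, and put $Y_t:=\{w_{t-1},w_t\}\cup E_t$ for $t\in[N]$. A set $Q\subset Y$ is \emph{almost initial} if $Q\sm Y_t$ is an initial segment of $Y\sm Y_t$ for some $t$.

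\begin{definition}\label{def:CH}
The code $C_H$ has neurons $Y\sqcup\{z,\ell,m,r\}$ and the following codewords:
\begin{enumerate}[(a)]
\item $\emptyset$, $\{\ell\}$, $\{m\}$, $\{r\}$, $\{\ell,m,r\}$, $\{z,w_0,\ell\}$, and $\{z,w_N,r\}$;
\item $\{z,w_t\}\cup F$, for $0\le t\le N$ and $F\subset E_t\cup E_{t+1}$;
\item $\{z,w_{t-1},w_t\}\cup E(v)$, for $t\in[N]$ and $v\in V_t$;
\item $\{z,m\}\cup Q$, for almost initial $Q\subset Y$.
\end{enumerate}
\end{definition}

Since $|Y_t|\le8$, there are $O(N^2)$ codewords, and they can be listed in polynomial time. The maximal codewords are
\[
M_1=\{z,w_0,\ell\},\quad M_2=\{z,m\}\cup Y,\quad M_3=\{z,w_N,r\},\quad M_4=\{\ell,m,r\}.
\]
The prime graph has every edge but $13$. The only missing intersection is $M_1\cap M_3=\{z\}$. Its link is a simplex with two pendant edges, so $C_H$ has no local obstructions.

\begin{lemma}\label{lem:sound}
If $C_H$ is convex, then $H$ has an independent transversal.
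\end{lemma}

\begin{proof}
In a convex realization, let $\Lambda$ be a segment from $U_{M_1}$ to $U_{M_3}$. Then $\Lambda\subset U_z$, so $\Lambda$ misses $U_{M_4}$. If $\Lambda$ met $U_m$, Lemma~\ref{lem:exit} would give a codeword $e\subsetneq M_4$ containing $\{m,\ell\}$ or $\{m,r\}$. There is no such codeword. So each codeword on $\Lambda$ is $M_1$, $M_3$, or of type (b) or (c).

For $t\in[N]$, the open sets $\bigcup_{s<t}U_{w_s}$ and $\bigcup_{s\ge t}U_{w_s}$ therefore cover $\Lambda$. By connectedness, any subsegment meeting both contains a point of their intersection. The codeword of that point has type (c), for a vertex of $V_t$. Applying this to $\Lambda$ itself gives points $q_t\in\Lambda$ and corresponding vertices $v_t\in V_t$.

Suppose that an edge $j$ joins $v_t$ and $v_{t'}$, where $t'\geq t+2$. The segment from $q_t$ to $q_{t'}$ lies in $U_j$, and it meets both $U_{w_t}$ and $U_{w_{t'}}$. So it contains a point whose codeword has type (c) for a vertex of $V_{t+1}$. This codeword contains $j$, yet $j$ does not meet $V_{t+1}$. Hence the $v_t$ are pairwise non-adjacent.
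\end{proof}

\subsection{Realizations}
Fix vertices $v_t\in V_t$, not necessarily independent. Put $I_{w_t}:=[t,t+1]$. For an edge $j$, let $I_j$ be the union of the intervals $[t-\frac14,t+\frac14]$ over those $t$ for which $v_t$ is an end of $j$. For $j\in Y$, let $d_j(\xi)$ be the distance from $\xi$ to $I_j$, with $d_j\equiv1$ if $I_j=\emptyset$.

Set $L:=N+1$ and $K:=5L$. On $\R^3$, with coordinates $(\xi,\eta,\zeta)$, define
\[
h_1:=L-\xi-2L\eta-\zeta,\qquad h_2:=4L\eta-1-\zeta,\qquad h_3:=\xi-2L\eta-\zeta ,
\]
and consider the open sets
\begin{equation}\label{eq:sets}
\begin{gathered}
U_z:=\{0<\xi<L,\ \eta>0,\ -1<\zeta<0\},\\
U_j:=U_z\cap\{\eta>K^jd_j(\xi)\}\quad\text{for }j\in Y,\\
U_\ell:=\{h_2,h_3<0\},\qquad U_m:=\{h_1,h_3<0\},\qquad U_r:=\{h_1,h_2<0\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:complete}
The sets~\eqref{eq:sets} realize a subcode of $C_H$ that contains $M_1,\dots,M_4$. If $H$ has an independent transversal, then $C_H$ is convex.
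\end{lemma}

\begin{proof}
A point in two of $U_\ell,U_m,U_r$ lies in all three. So points outside $U_z$ have codewords of type (a). Now let $p=(\xi,\eta,\zeta)\in U_z$ and $Q:=c(p)\cap Y$. We make two observations.

First, $Q$ is almost initial. Let $t\in[N]$ be nearest to $\xi$. For $j\notin Y_t$ we have $\frac14\le d_j(\xi)\le L$. Since $K>4L$, the thresholds $K^jd_j(\xi)$ increase with $j\in Y\sm Y_t$, as required.

Second, if $\eta<1$, then $\{z\}\cup Q$ has type (b) or (c). Indeed, $Q$ contains every $j$ with $d_j(\xi)=0$, so it contains a connector. Moreover, $d_j(\xi)<\frac14$ for all $j\in Q$. If $w_t$ is the only connector in $Q$, then $\xi\in[t,t+1]$ and the edges in $Q$ belong to $E_t\cup E_{t+1}$. Otherwise the connectors in $Q$ are $w_{t-1}$ and $w_t$ for some $t$ with $|\xi-t|<\frac14$, and the edges in $Q$ are exactly those of $E(v_t)$.

If $p\in U_\ell$, then $\eta<1/(4L)$ and $\xi<2L\eta<\frac12$, so $Q=\{w_0\}$. Likewise, if $p\in U_r$, then $\xi>L-\frac12$ and $Q=\{w_N\}$. These cannot both happen, so $p$ lies in at most one of $U_\ell,U_m,U_r$, and in these two cases $c(p)$ is $M_1$ or $M_3$. If $p\in U_m$, then $c(p)$ has type (d). Finally, $\eta\ge1$ implies $h_1,h_3<0$. So if $p$ lies in none of the three sets, then $\eta<1$ and $c(p)$ has type (b) or (c).

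The codewords $M_1$ and $M_3$ occur at $(\frac1{16},\frac1{8L},-\frac1{16})$ and $(L-\frac1{16},\frac1{8L},-\frac1{16})$. The codeword $M_2$ occurs in $U_z$ for large $\eta$. The codewords $M_4$ and $\emptyset$ occur for large positive and large negative $\zeta$, respectively.

If the $v_t$ are independent, each $I_j$ is an interval or is empty. Then each $d_j$ is a convex function, and all the sets~\eqref{eq:sets} are convex. Proposition~\ref{prop:known}(3) shows that $C_H$ is convex.
\end{proof}

\begin{lemma}\label{lem:free}
The code $C_H$ is wheel-free.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rim} covers every rim except $\tau=\{z\}$. For that rim, choose any vertices $v_t\in V_t$, and modify the sets~\eqref{eq:sets} in small disjoint balls so that all of $C_H$ occurs:
\begin{itemize}
\item For a codeword of type (d), remove a closed ball inside $U_{M_2}$ from the sets $U_j$ with $j\in Y\sm Q$.
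\item A codeword of type (b) or (c) contains some $\{z,w_t\}$. This is the codeword throughout a neighborhood of $(t+\frac12,\eta,-\frac12)$, for small $\eta>0$. Add an open ball there to the sets of the remaining neurons of the codeword.
\item For $\{\ell\}$, $\{m\}$, and $\{r\}$, add open balls in a region where the codeword is $\emptyset$.
\end{itemize}
These changes affect neither $U_z$ nor its intersections with $U_\ell,U_m,U_r$.

Suppose that $(\sigma_1,\sigma_2,\sigma_3,\{z\})$ is a wheel of this realization. By W(i) and W(ii), each $\sigma_j$ lies in $M_4$. So the sets $U_{\sigma_j}\cap U_z$ are convex and pairwise disjoint, and W(iii) provides a segment meeting all three. Thus the $\sigma_j$ are $\{\ell\},\{m\},\{r\}$ in some order. The ends of the segment satisfy a common inequality $h_i<0$, which then holds along it. A point of the segment in $U_{\sigma_2}$ also satisfies the other two inequalities. It therefore lies in $U_{M_4}\cap U_z=\emptyset$, a contradiction.
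\end{proof}

\subsection{The canonical form}
A canonical form can be exponentially larger than its code. For $C_H$ it is not.

\begin{lemma}\label{lem:CF}
The canonical form of $J_{C_H}$ can be computed from $H$ in polynomial time.
\end{lemma}

\begin{proof}
Let $\omega:=\prod_{t=0}^N(1-x_{w_t})$, and let $\phi$ be a pseudomonomial vanishing on $C_H$. For each type of codeword, we find a divisor of $\phi$ that vanishes on that type and either equals $\omega$ or has degree bounded by an absolute constant.

For type (a), seven factors suffice. Each of the variables $x_z,x_\ell,x_m,x_r$ is constant on the codewords of types (b) and (c), and also constant on those of type (d). So for each of these two groups, either one factor of $\phi$ suffices, or the product $\phi_Y$ of the factors indexed by $Y$ vanishes on the group. We consider the latter situation.

For types (b) and (c), suppose first that $x_j\mid\phi_Y$ for some $j$. Boundedly many of these codewords contain $j$, so we take $x_j$ and one further factor for each of them. If there is no such $j$, then vanishing on every $\{z,w_t\}$ forces $\omega\mid\phi_Y$, and $\omega$ vanishes on both types.

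For type (d), call a pair $j<j'$ in $Y$ an \emph{inversion} if $(1-x_j)x_{j'}\mid\phi_Y$. The polynomial $\phi_Y$ vanishes on all almost initial sets exactly when, for each $t$, some inversion is disjoint from $Y_t$. Fix one inversion. It meets at most four of the sets $Y_t$, and for each of those we choose an inversion disjoint from it. This gives a suitable divisor of degree at most ten.

If $\phi\in\CF(J_{C_H})$, then by minimality $\phi$ is the least common multiple of the divisors found above. So $\phi$ has bounded degree, or is $\omega$ times a pseudomonomial of bounded degree. There are polynomially many such candidates. Each can be tested for vanishing and for minimality against the list of codewords.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Definition~\ref{def:CH} and Lemma~\ref{lem:CF}, the code $C_H$ and its canonical form are computed from the formula in polynomial time. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $C_H$ is convex if and only if the formula is satisfiable. The other stated properties were established after Definition~\ref{def:CH} and in Lemma~\ref{lem:free}.
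\end{proof}

\begin{remark}
Each unsatisfiable formula gives a counterexample to Jeffs' conjecture with nerve L24, the first case not settled in~\cite{four}. Theorem~\ref{thm:hard} is only a lower bound: we do not claim that convexity of codes with four maximal codewords belongs to NP.
\end{remark}

\end{document}
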